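\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[top=3.2cm,bottom=3.3cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\CE}{CE}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
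\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Growth Rates of Robust Bayesian CARA Portfolios\\ with Bounded Priors and Posterior Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor with exponential utility who learns a bounded unknown drift holds a position that is bounded uniformly in the horizon $T$. We show that this bound is lost when she also guards against all drifts in a norm ball around the posterior mean, and we find what replaces it. Consider the largest optimal position over all priors with Sharpe ratio at most one, for $d$ assets and a constant tolerance $\eps\in(0,1/2]$. If the ball is the Mahalanobis ellipsoid of the returns, this position has exact order $\eps\sqrt d\log T$ as $T\to\infty$. For every other ball it is asymptotic to an explicit positive multiple of $\sqrt T$. For decreasing tolerances, an integral test in each case decides whether the position stays bounded. For constant tolerances, the worst-case cost of a fixed, sufficiently large position limit has exact order $\sqrt T$ in the first case and $T$ in the second, although the same limit costs a Bayesian investor nothing.

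\noindent\textbf{Keywords}: Robust control, Bayesian learning, Posterior ambiguity, Hedging demand, Position limits, Long horizon.

\noindent\textbf{MSC codes}: 91G10, 93E20, 93E11.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the model of \citet{Merton69}, an investor with constant absolute risk aversion (CARA) takes a risk proportional to the Sharpe ratio. Two standard responses to an unknown drift keep this risk under control. Under Bayesian learning, solved by \citet{KZ01} and \citet{BGP19}, the optimal portfolio is an average of the Merton portfolios of the possible drifts. A bound on the Sharpe ratio therefore bounds the position at every horizon. Under maxmin ambiguity without learning, exposure falls as the set of plausible drifts grows; see \citet{GUW07}, \citet{LR14} and \citet{BP17}.

\citet{LLM26} combine the two responses. Their feedback ambiguity set is a norm ball of radius $\eps(t)$ around the posterior mean, a rectangular specification in the sense of \citet{CE02}. They express the optimal CARA portfolio through a parabolic equation. Their theory treats all norms alike and allows every decreasing H\"older tolerance. It is set on a fixed horizon and does not estimate the portfolio. One would hope to complete it with the horizon-free bound that each of its two ingredients enjoys.

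In this paper we prove that no such bound holds in general, and we identify the best one that does. We assume that the prior has bounded support and choose the unit of time so that the Sharpe ratio is at most one. Positions are measured by risk aversion times the volatility of wealth, so the Bayesian position is at most one. The tolerance is continuous, nonincreasing and at most $1/2$. Let $\Lambda(T)$ be the supremum of the robust position over all such priors and all states. Let $\kappa\in(0,1]$ be the ratio of the inradius to the circumradius of the ball in the Mahalanobis metric of the returns. Thus $\kappa=1$ exactly when the ball is the Mahalanobis ellipsoid.

We obtain three results. First, for a constant tolerance $\eps>0$ and $T\to\infty$,
\begin{equation}\label{eq:headline}
\Lambda(T)\sim\frac{(1-\kappa\eps)^2-(1-\eps)^2}{\sqrt{2\pi}}\,\sqrt T\quad\text{if }\kappa<1,
\qquad
\Lambda(T)\asymp\eps\sqrt d\,\log T\quad\text{if }\kappa=1,
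\end{equation}
with absolute implied constants. Each lower bound is attained at the initial state by a prior that does not depend on $T$. In particular, the position can be unbounded with a single stock. Second, for a decreasing tolerance, $\Lambda$ is bounded if and only if
\[
\int_1^\infty\frac{\eps(s)}{\sqrt s}\dd s<\infty\quad\text{when }\kappa<1,
\qquad\qquad
\int_1^\infty\frac{\eps(s)}{s}\dd s<\infty\quad\text{when }\kappa=1.
\]
At the statistical rate $\eps(s)\asymp s^{-1/2}$, the Mahalanobis ellipsoid is therefore the only norm ball for which $\Lambda$ is bounded. Third, the large positions are needed even for near-optimality. For a constant tolerance, the worst-case loss of certainty equivalent from a fixed position limit $L\ge3$ has order $T$ if $\kappa<1$, with an explicit constant, and order $\sqrt T$ if $\kappa=1$.

The hardest case is $\kappa=1$. The standard gradient estimate for the parabolic equation gives only $O(\sqrt T)$. Without ambiguity it is improved by an exact cancellation, because the posterior mean solves a Burgers equation through the transformation of \citet{Hopf50}. Ambiguity breaks this cancellation. We recover most of it from the joint convexity of the log-likelihood in time and state. The remainder is carried by the thin layers in which the posterior switches between scenarios, and our examples place these layers so that their contributions add up over all time scales.

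The closest earlier work, besides \citet{LLM26}, is \citet{GJL24}. They combine Gaussian learning with a confidence set for the drift and find a hedging demand that removes the no-trade region. The sign of the hedging demand under learning alone is studied by \citet{RB05} and \citet{LM15}, and horizon effects under smooth ambiguity by \citet{BM24}. It is known that ambiguity aversion can raise a position: see \citet{Gollier11} for a static model and \citet{Au26} for learning with an entropy penalty and a quadratic criterion. To our knowledge, neither the rates \eqref{eq:headline} nor the role of the shape of the ball has appeared before.

Section~\ref{sec:setup} sets up the problem and recalls its solution. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} constructs the priors that match it. Section~\ref{sec:limits} treats position limits and draws a consequence for power utility. Section~\ref{sec:conclusion} closes with the scope of the results.

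\section{Robust Bayesian Problem and Its Optimal Portfolio}\label{sec:setup}

This section writes the model of \citet{LLM26} in coordinates with identity covariance. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Subscripts indicate any further dependence.

\subsection{Market and Posterior Mean}

The interest rate is zero. There are $d$ stocks with prices $S$, a positive definite covariance matrix $\Sigma$ and an unknown constant drift $\Sigma^{1/2}\theta$. The normalized return process, given by $\mathrm dY_t=\Sigma^{-1/2}\diag(S_t)^{-1}\mathrm dS_t$ and $Y_0=0$, satisfies $Y_t=\theta t+W_t$ under $\mP$. Here $W$ is a standard Brownian motion independent of $\theta$. The investor's filtration is generated by $Y$.

The prior $\mu$ of $\theta$ belongs to the set $\mathcal M$ of probability measures on the closed Euclidean unit ball $\mB$. Any bounded prior takes this form after a change of time unit. Put
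\[
f(s,y)=\log\int e^{z\cdot y-|z|^2s/2}\mu(\mathrm dz),\qquad
\mu_{s,y}(\mathrm dz)=e^{z\cdot y-|z|^2s/2-f(s,y)}\mu(\mathrm dz),\qquad
\varphi=\nabla f ,
\]
where $\nabla$ acts on $y$. The posterior at time $s$ is $\mu_{s,Y_s}$ \citep{KZ01,BGP19}. Its mean is $\varphi(s,Y_s)$ and its covariance is $\nabla\varphi(s,Y_s)$. In particular, $|\varphi|\le1$ and $\varphi$ is $1$-Lipschitz in $y$.

Let $\mQ$ be the pricing measure, under which $Y$ is a standard Brownian motion. An expectation without a superscript is taken under $\mQ$. We write $p_s$ for the density of $Y_s$, or of one of its coordinates, and $N$ for a standard normal vector. For bounded measurable $\psi$ and a unit vector $e$, differentiation of $p_s$ gives
\begin{equation}\label{eq:gauss}
e\cdot\nabla\,\E\psi(y+Y_s)=\E\Big[\psi(y+Y_s)\frac{e\cdot Y_s}{s}\Big],
\qquad
|\nabla\,\E\psi(y+Y_s)|\le\frac{\sup\psi-\inf\psi}{\sqrt{2\pi s}}.
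\end{equation}

\subsection{Ambiguity Sets}

Let $K$ be the image under $\Sigma^{-1/2}$ of a ball of the norm used to compare drifts. It is a symmetric convex body. We scale it so that $\max_{z\in K}|z|=1$, and we let $\kappa$ be the largest number with $\kappa\mB\subset K$. In the whole paper,
\[
\eps:[0,\infty)\to[0,1/2]\quad\text{is continuous and nonincreasing.}
\]
The ambiguity set $\mathcal B$ consists of the progressively measurable processes $b$ with
\[
b_t\in\varphi(t,Y_t)+\eps(t)K,\qquad t\in[0,T].
\]
The model $\mP^b$ has density $Z^b=\exp(\int_0^Tb\cdot\mathrm dY-\frac12\int_0^T|b|^2\dd t)$ with respect to $\mQ$.

\begin{example}
The Mahalanobis norm $|\Sigma^{-1/2}\cdot|$ gives $\kappa=1$, as does every norm when $d=1$. The Euclidean norm on drifts gives $\kappa=(\lambda_{\min}(\Sigma)/\lambda_{\max}(\Sigma))^{1/2}$. This equals one only for uncorrelated stocks of equal volatility.
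\end{example}

\begin{remark}
The set $\varphi(t,y)+\eps(t)K$ is the feedback ambiguity set of \citet{LLM26}. Our results are unchanged if $b$ is required to be a function of $(t,Y_t)$, because the only model that we play against the investor has this form. We make no claim about games in which a Wasserstein or $L^p$ constraint is imposed only on average.
\end{remark}

\subsection{Optimal Portfolio}

Let $\gamma$ be the absolute risk aversion, and let $\alpha_t$ be $\gamma\Sigma^{1/2}$ times the vector of amounts invested. Then $X^\alpha=\int_0^T\alpha\cdot\mathrm dY$ is $\gamma$ times the trading gain. A progressively measurable $\alpha$ is admissible if $\E^{\mP}\int_0^T|\alpha|^2\dd t<\infty$. The investor solves
\[
V=\sup_\alpha\CE(\alpha),\qquad \CE(\alpha)=-\log\sup_{b\in\mathcal B}\E^{\mP^b}\big[e^{-X^\alpha}\big].
\]
Thus $\CE(\alpha)/\gamma$ is the worst-case certainty equivalent of the gain.

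Let $b^*(t,y)$ be the point of $\varphi(t,y)+\eps(t)K$ nearest to the origin, so that $|b^*|\le1$. The function $G_\eps(z)=\frac12\dist(z,\eps K)^2$ is $1$-Lipschitz on $\mB$. Define
\begin{equation}\label{eq:solution}
\begin{gathered}
g(s,y)=\tfrac12|b^*(s,y)|^2=G_{\eps(s)}(\varphi(s,y)),\\
u(t,y)=\int_t^T\E g(s,y+Y_{s-t})\dd s,\qquad
\alpha^*=b^*-\nabla u .
\end{gathered}
\end{equation}
This is the solution of \citet{LLM26}, whose function $\Phi$ corresponds to $e^{-u}$. We give a direct verification, since the argument is used again in Section~\ref{sec:limits}.

\begin{proposition}\label{prop:solution}
We have $V=u(0,0)$, and $\alpha^*(t,Y_t)$ is the unique optimal strategy up to null sets.
\end{proposition}
\begin{proof}
The feedback $\alpha^*$ is bounded for fixed $T$, hence admissible. The Clark--Ocone formula gives $\int_0^Tg(s,Y_s)\dd s=u(0,0)+\int_0^T\nabla u\cdot\mathrm dY$. Therefore $X^{\alpha^*}=\log Z^{b^*}+u(0,0)$.

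Let $b\in\mathcal B$ and $W^b=Y-\int b\dd t$. Convexity of $K$ gives $b^*\cdot(b-b^*)\ge0$, so $\log Z^{b^*}\ge\int b^*\cdot\mathrm dW^b+\frac12\int|b^*|^2\dd t$. Hence
\begin{equation}\label{eq:super}
\E^{\mP^b}\big[1/Z^{b^*}\big]\le1,\qquad b\in\mathcal B,
\end{equation}
and $\CE(\alpha^*)\ge u(0,0)$.

Conversely, let $\alpha$ be admissible. The density of $\mQ$ with respect to $\mP$ on the observation filtration is square integrable, because $\varphi$ is bounded. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities then give $\E X^\alpha=0$. By Jensen's inequality,
\[
\E^{\mP^{b^*}}\big[e^{-X^\alpha}\big]=e^{-u(0,0)}\,\E\big[e^{X^{\alpha^*}-X^\alpha}\big]\ge e^{-u(0,0)}.
\]
Equality forces $X^\alpha=X^{\alpha^*}$, and hence $\alpha=\alpha^*$.
\end{proof}

Our object of study is
\[
\Lambda(T)=\sup_{\mu\in\mathcal M}\ \sup_{(t,y)\in[0,T]\times\mR^d}|\alpha^*(t,y)| .
\]
We compare it with the two integrals
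\[
I(T)=\int_0^T\frac{\omega(\eps(s))}{\sqrt{2\pi s}}\dd s,\qquad
J(T)=\int_0^T\frac{\eps(s)}{1+s}\dd s,\qquad\text{where }\ 
\omega(\eps)=\frac{(1-\kappa\eps)^2-(1-\eps)^2}{2}.
\]
On $[0,1/2]$ the function $\omega$ is nondecreasing and satisfies
\begin{equation}\label{eq:omega}
\tfrac12(1-\kappa)\eps\le\omega(\eps)\le(1-\kappa)\eps .
\end{equation}
Let $\bar G_\eps(z)=\frac12(|z|-\eps)_+^2$. The inclusions $\kappa\mB\subset K\subset\mB$ give $\bar G_\eps\le G_\eps\le\bar G_{\kappa\eps}$. Since $\bar G_{\kappa\eps}-\bar G_\eps$ is nondecreasing in $|z|$,
\begin{equation}\label{eq:sandwich}
0\le G_\eps-\bar G_\eps\le\omega(\eps)\qquad\text{on }\mB.
\end{equation}

\section{Upper Bound for the Optimal Portfolio}\label{sec:upper}

We first collect three properties of the posterior that hold for every prior in $\mathcal M$. We then use them to estimate the hedging demand $-\nabla u$.

\subsection{Estimates for the Posterior}

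The first property is the cancellation behind the Bayesian bound.

\begin{lemma}\label{lem:cancel}
If $\lambda:[t,T]\to[0,1]$ is continuous and monotone, then
\[
\Big|\nabla\int_t^T\frac{\lambda(s)}2\,\E|\varphi(s,y+Y_{s-t})|^2\dd s\Big|\le2 .
\]
\end{lemma}
\begin{proof}
The function $e^f$ solves the backward heat equation, so $\partial_s\varphi+\frac12\Delta\varphi=-\frac12\nabla|\varphi|^2$. With $\bar\varphi(s)=\E\varphi(s,y+Y_{s-t})$, the vector in question is $-\int_t^T\lambda\bar\varphi'\dd s$. As $|\bar\varphi|\le1$, integration by parts bounds it by $\lambda(t)+\lambda(T)+|\lambda(T)-\lambda(t)|\le2$.
\end{proof}

For $\eps\equiv0$, this computation with $\lambda\equiv1$ returns the known Bayesian portfolio $\bar\varphi(T)$, of norm at most one.

The prior $\delta_0$ gives $u=0$ and $\alpha^*=0$, and we disregard it. For any other prior define $\rho\in(0,1]$, $v\in[0,1]$ and $r$ by
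\[
\rho(s,y)^2=\int|z|^2\mu_{s,y}(\mathrm dz)=-2\partial_sf(s,y),\qquad
v=\rho^2-|\varphi|^2=\dv\varphi,\qquad r(s)=\rho(s,0).
\]

\begin{lemma}\label{lem:convex}
We have $\partial_s\varphi=-\rho\nabla\rho$, $\ \partial_s\rho\le0$ and $\rho|\nabla\rho|^2\le v|\partial_s\rho|$. Moreover,
\begin{equation}\label{eq:compare}
\rho(t,y)\le\rho(s,x)+\frac{2|y-x|}{t-s},\qquad 0\le s<t,\quad x,y\in\mR^d .
\end{equation}
\end{lemma}
\begin{proof}
The identity is $\partial_s\nabla f=\nabla\partial_sf$. As the logarithm of a Laplace transform, $f$ is jointly convex in $(s,y)$. Its Hessian therefore satisfies $\partial_s^2f\ge0$ and $|\nabla\partial_sf|^2\le\partial_s^2f\,\Delta f$. These are the two differential inequalities. Monotonicity of the space-time gradient of $f$, together with $|\varphi|\le\rho$, gives
\[
\tfrac12\big(\rho(t,y)^2-\rho(s,x)^2\big)(t-s)\le\big(\varphi(t,y)-\varphi(s,x)\big)\cdot(y-x)\le\big(\rho(t,y)+\rho(s,x)\big)|y-x|,
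\]
and \eqref{eq:compare} follows.
\end{proof}

Fix a unit vector $e$, and put $w(x)=1+(e\cdot x)^2$ and $q_s(y)=w(y/\sqrt s)p_s(y)$. Then
\begin{equation}\label{eq:weight}
\int q_s=2,\qquad p_s\le q_s,\qquad \frac{|e\cdot y|}{\sqrt s}\,p_s\le q_s,\qquad \int|\nabla q_s|\le C\sqrt{d/s}.
\end{equation}

\begin{lemma}\label{lem:variation}
We have $\displaystyle\int_d^\infty\!\!\int q_s\,|\partial_s\rho|\dd y\dd s\le C\sqrt d$.
\end{lemma}
\begin{proof}
Direct differentiation gives $\partial_sq_s(y)=\frac1{2s}\zeta(y/\sqrt s)p_s(y)$, where $\zeta(x)=w(x)(|x|^2-d)-2(e\cdot x)^2$. Note that $\E\zeta(N)=0$ and $\E\zeta(N)^2\le Cd$. Since $\partial_s\rho\le0$, integration by parts in $s$ yields, for every $A>d$,
\[
\int_d^A\!\!\int q_s|\partial_s\rho|\dd y\dd s\le2+\int_d^A\E\Big[\zeta(N)\big(\rho(s,\sqrt sN)-r(s)\big)\Big]\frac{\mathrm ds}{2s}.
\]
By \eqref{eq:compare}, $r(2s)-2|y|/s\le\rho(s,y)\le r(s/2)+4|y|/s$. As $r$ is nonincreasing,
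\[
|\rho(s,y)-r(s)|\le r(s/2)-r(2s)+4|y|/s .
\]
The expectation above is thus at most $C\sqrt d\,\big(r(s/2)-r(2s)+4\sqrt{d/s}\big)$. Finally,
\[
\int_d^A\big(r(s/2)-r(2s)\big)\frac{\mathrm ds}s\le\int_{d/2}^{2d}r(s)\frac{\mathrm ds}s\le\log4,
\qquad\int_d^\infty\sqrt{d/s}\,\frac{\mathrm ds}s=2.\qedhere
\]
\end{proof}

\subsection{Estimate of the Hedging Demand}

\begin{theorem}[Upper bound]\label{thm:upper}
In the setting of Section~\ref{sec:setup}, for every $T>0$,
\[
\Lambda(T)\le I(T)+C\sqrt d\,\big(1+J(T)\big).
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: Reductions.}
The problem started at $(t,y)$ is the problem with prior $\mu_{t,y}\in\mathcal M$, horizon $T-t$ and tolerance $\eps(t+\cdot)\le\eps$. Since $\omega$ is nondecreasing and $|b^*|\le1$, it suffices to bound $|e\cdot\nabla u(0,0)|$ for a unit vector $e$. By \eqref{eq:gauss} and uniform approximation, we may assume that $\eps$ is $C^1$. Write
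\[
G_\eps(z)=\big(G_\eps(z)-\bar G_\eps(z)\big)+\tfrac12|z|^2-H_\eps(|z|),\qquad H_\eps(x)=\int_0^x\min(\eps,\tau)\dd\tau .
\]
The first term contributes at most $I(T)$, by \eqref{eq:gauss} and \eqref{eq:sandwich}. The second contributes at most $2$, by Lemma~\ref{lem:cancel}. By \eqref{eq:gauss}, the third contributes at most $\sqrt d$ over the times $s\le d$. We may therefore assume $T>d$. Put
\[
D=H_{\eps(s)}(\rho)-H_{\eps(s)}(|\varphi|)\ge0 .
\]
It remains to bound
\[
A_1=\int_d^T\!\!\int p_s\,e\cdot\nabla H_{\eps(s)}(\rho)\dd y\dd s
\qquad\text{and}\qquad
A_2=\int_d^T\!\!\int p_s\,\frac{e\cdot y}{s}\,D\dd y\dd s .
\]

\textbf{Step 2: The term $A_1$.}
Let $\lambda(s,y)=\min(1,\eps(s)/\rho(s,y))$. Lemma~\ref{lem:convex} gives
\[
\nabla H_{\eps(s)}(\rho)=\lambda\rho\nabla\rho=-\lambda\,\partial_s\varphi .
\]
For fixed $y$, the function $\lambda$ is Lipschitz on $[d,T]$. From $|\varphi|\le\rho$ we get $\lambda|\varphi|\le\eps$ and, almost everywhere, $|\varphi||\partial_s\lambda|\le|\eps'|+|\partial_s\rho|$. Also $\int|\partial_sp_s|\dd y\le\sqrt d/s$. Integrating by parts in $s$ and using Lemma~\ref{lem:variation}, we obtain
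\[
|A_1|\le\eps(d)+\eps(T)+\sqrt d\int_d^T\frac{\eps(s)}s\dd s+\int_d^T\!\!\int p_s\big(|\eps'|+|\partial_s\rho|\big)\dd y\dd s
\le C\sqrt d\,(1+J(T)).
\]

\textbf{Step 3: The term $A_2$.}
Fix $s$, write $\eps=\eps(s)$, and let $m=\max(\rho,\eps,s^{-1/2})$. The definition of $H_\eps$ gives the three bounds
\[
D\le\eps(\rho-|\varphi|)\le\eps v/\rho,\qquad D\le v/2,\qquad D\le\rho^2/2 .
\]
We use them when $m=\rho$, $m=\eps$ and $m=s^{-1/2}$, respectively. In all cases $D\le\eps v/m+1/s$.

On the set $\{\rho>\max(\eps,s^{-1/2})\}$, Lemma~\ref{lem:convex} gives
\[
\frac v\rho-\dv\frac\varphi\rho=\frac{\varphi\cdot\nabla\rho}{\rho^2}\le\frac{|\nabla\rho|}\rho
\le\Big(\frac v\rho\cdot\frac{|\partial_s\rho|}{\rho^2}\Big)^{1/2}\le\frac{v}{2\rho}+\frac{|\partial_s\rho|}{2\rho^2}.
\]
Almost everywhere on its complement, $\nabla m=0$ and $\dv(\varphi/m)=v/m\ge0$. Hence $v/m\le2\dv(\varphi/m)+|\partial_s\rho|/m^2$ almost everywhere. Since $m^2\ge\eps s^{-1/2}$,
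\[
0\le D\le2\eps\dv(\varphi/m)+\sqrt s\,|\partial_s\rho|+1/s .
\]
The field $\varphi/m$ is Lipschitz in $y$ and has norm at most one. By \eqref{eq:weight} and integration by parts in $y$,
\[
|A_2|\le\int_d^T\frac1{\sqrt s}\int q_sD\dd y\dd s
\le\int_d^T\Big(C\sqrt d\,\frac{\eps(s)}s+\int q_s|\partial_s\rho|\dd y+\frac2{s^{3/2}}\Big)\dd s .
\]
Lemma~\ref{lem:variation} bounds this by $C\sqrt d\,(1+J(T))$.
\end{proof}

\section{Examples Attaining the Bound}\label{sec:lower}

We construct three priors. They account for the term $I(T)$, the term $J(T)$ and the factor $\sqrt d$ in front of it. None depends on $T$ or on $\eps$. We write $\sigma(x)=1/(1+e^{-x})$ for the logistic function.

\subsection{Two Scenarios: Square-root Growth}

Choose a unit vector $z_1\in K$ and a unit vector $z_2$ with $\kappa z_2\in\partial K$. By symmetry of $K$ we may assume $z_1\cdot z_2\le0$. Let $e=(z_2-z_1)/|z_2-z_1|$.

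\begin{proposition}\label{prop:two}
For $\mu=\frac12(\delta_{z_1}+\delta_{z_2})$ we have $|\alpha^*(0,0)+I(T)e|\le C$.
\end{proposition}
\begin{proof}
Clearly $\dist(z_1,\eps K)=1-\eps$. A hyperplane that supports $K$ at $\kappa z_2$ also supports $\kappa\mB$, so it is orthogonal to $z_2$. Hence $\dist(z_2,\eps K)=1-\kappa\eps$.

With $x=e\cdot y$, the posterior mean is $\varphi=z_1+(z_2-z_1)\sigma(|z_2-z_1|x)$. It lies within $2\exp(-|x|)$ of $z_2$ if $x>0$, and of $z_1$ otherwise. Therefore
\begin{equation}\label{eq:step}
\big|g(s,y)-\tfrac12(1-\eps(s))^2-\omega(\eps(s))\one_{\{x>0\}}\big|\le2\exp(-|x|).
\end{equation}
The vector $\nabla u$ is parallel to $e$. By \eqref{eq:gauss}, the indicator contributes exactly $I(T)$ to $e\cdot\nabla u(0,0)$. The error in \eqref{eq:step} contributes at most $C\int_0^\infty\min(s^{-1/2},s^{-3/2})\dd s$.
\end{proof}

\begin{example}
Take two uncorrelated stocks, the second more volatile than the first, with the Euclidean norm on drifts and a constant tolerance $\eps>0$. The investor believes that one stock has Sharpe ratio one and the other zero, with even odds. Then $z_1=(1,0)$ and $z_2=(0,1)$. The initial Bayesian position is $(\frac12,\frac12)$ for every $T$. The initial robust position is $\omega(\eps)\sqrt{T/\pi}\,(1,-1)+O(1)$.
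\end{example}

\subsection{One Stock: Logarithmic Growth}

The next two examples use the following decomposition. For $\eps\le\frac12<a\le1$,
\begin{equation}\label{eq:tangent}
\begin{gathered}
\bar G_\eps(z)=\frac{\eps(\eps-a)}2+\frac12\Big(1-\frac\eps a\Big)|z|^2+R^a_\eps(|z|),\\
R_\eps^a(x)=\frac{\eps}{2a}(x-a)^2-\frac12(\eps-x)_+^2 .
\end{gathered}
\end{equation}
We have $R^a_\eps(a)=0$ and $(R^a_\eps)'(x)=\eps x/a-\min(\eps,x)$. Thus $R^a_\eps\ge0$ on $[0,1]$, and $R^a_\eps$ is nonincreasing and $\eps$-Lipschitz on $[0,a]$. By Lemma~\ref{lem:cancel}, the first two terms of \eqref{eq:tangent} contribute at most $2$ to $|\nabla u|$.

Let $e$ now be a unit vector in $K$. Put $a=1/\sqrt2$ and $a_n=a\sqrt{1+1/n}\le1$, and consider
\begin{equation}\label{eq:prior1}
\mu\ \propto\ \delta_{-ae}+\sum_{n\ge1}\exp(-n)\,\delta_{a_ne}.
\end{equation}
The weights are chosen so that, at every large time $s$, the posterior mean changes sign at a positive distance of order $\sqrt s$ from the origin.

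\begin{proposition}\label{prop:one}
There is an absolute constant $s_0\ge1$ such that, for the prior \eqref{eq:prior1}, all $x_0\le0$ and all $T\ge\max(s_0,x_0^2)$,
\[
e\cdot\nabla u(0,x_0e)\ge c\int_{\max(s_0,x_0^2)}^T\frac{\eps(s)}s\dd s-C .
\]
In particular, $|\alpha^*(0,0)|\ge cJ(T)-C$ for all $T>0$.
\end{proposition}
\begin{proof}
On the line $\mR e$ we have $G_\eps=\bar G_\eps$, and $\varphi$ depends only on $x=e\cdot y$. We may thus treat $\varphi$ as a scalar function of $(s,x)$. The posterior odds of the positive scenarios are
\[
O(s,x)=\sum_{n\ge1}\exp\Big(-n-\frac s{4n}+(a_n+a)x\Big),\qquad 1\le a_n+a\le2 .
\]
The term $n=\lceil\sqrt s/2\rceil$ gives a lower bound for $O(s,0)$, and $\frac n2+\frac s{4n}\ge\frac{\sqrt s}2$ gives an upper bound:
\[
\exp(-\sqrt s-1)\le O(s,0)\le2\exp(-\sqrt s/2).
\]
It follows that
\begin{equation}\label{eq:left}
0\le\varphi(s,x)+a\le2O(s,x)\le4\exp(-\sqrt s/4)\qquad\text{for }x\le\sqrt s/8,
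\end{equation}
and that $O(s,2\sqrt s)\ge\exp(\sqrt s-1)$. Since $a>\frac12$, there is $s_0$ such that $\varphi(s,\sqrt s/8)<-\frac12$ and $\varphi(s,2\sqrt s)>\frac12$ for $s\ge s_0$.

The function $\varphi(s,\cdot)$ is nondecreasing and $1$-Lipschitz. So, for $s\ge s_0$, we have $|\varphi|\le\frac12$ on a subinterval of $[\sqrt s/8,2\sqrt s]$ of length one. There $R^a_{\eps(s)}(|\varphi|)\ge R^a_{\eps(s)}(\frac12)\ge c\,\eps(s)$.

By \eqref{eq:gauss} and \eqref{eq:tangent},
\[
e\cdot\nabla u(0,x_0e)\ge-2+\int_0^T\!\!\int_{\mR}R^a_{\eps(s)}(|\varphi(s,x)|)\,\frac{x-x_0}s\,p_s(x-x_0)\dd x\dd s .
\]
By \eqref{eq:left}, the part $x<x_0$ of the inner integral is at least $-Cs^{-1/2}\exp(-\sqrt s/2)$, which is integrable in $s$. The integrand is nonnegative for $x>x_0$. If $s\ge\max(s_0,x_0^2)$, then $\sqrt s/8\le x-x_0\le3\sqrt s$ on the subinterval found above. That subinterval therefore contributes at least $c\,\eps(s)/s$.
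\end{proof}

\subsection{Many Stocks: the Dimension Factor}

Here we let two groups of scenarios compete, all with Sharpe ratio one. Within the first group the posterior switches abruptly between well separated points. Within the second it moves smoothly over a sphere.

\begin{proposition}\label{prop:many}
Let $\kappa=1$. For every $d$ there is a prior in $\mathcal M$ such that $|\alpha^*(0,0)|\ge c\sqrt d\,J(T)-C_d$ for all $T>0$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:one}, we may assume that $n=d-1$ exceeds a large absolute constant.

\textbf{Step 1: The prior.}
Let $\{\theta_i\}$ be a maximal subset of the unit sphere of $\mR^n$ with mutual distances at least one. By maximality, $h(x)=\max_i\theta_i\cdot x$ satisfies $|x|/2\le h(x)\le|x|$. With $N$ standard normal in $\mR^n$, set
\[
\delta=\frac{\E h(N)}{2\,\E|N|}\in\big[\tfrac14,\tfrac12\big].
\]
Let $\mu_+$ be uniform on the points $(\sqrt3/2,\theta_i/2)$, and let $\mu_-$ be uniform on the sphere $\{(-\sqrt{1-\delta^2},\delta\theta):|\theta|=1\}$. The prior is $\mu=\frac12(\mu_++\mu_-)$.

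Write $y=(y_1,x)$, $z=(z^1,z')$ and $Y_s=(Y^1_s,Y'_s)$. Both $\mu_\pm$ live on the unit sphere and have a constant first coordinate, so their posterior means $\varphi_\pm$ depend only on $x$. We have
\[
\varphi=\sigma\varphi_++(1-\sigma)\varphi_-,\qquad
\sigma=\sigma(\ell y_1+k(x)),\qquad
k(x)=\log\frac{\int e^{z'\cdot x}\mu_+(\mathrm dz)}{\int e^{z'\cdot x}\mu_-(\mathrm dz)},
\]
where $\ell=\sqrt3/2+\sqrt{1-\delta^2}\in[1,2]$.

The function $k$ is $1$-Lipschitz, and $k(\sqrt sN)/\sqrt s\to\frac12h(N)-\delta|N|$ as $s\to\infty$. The limit has mean zero by the choice of $\delta$. Its variance is at most one by the Gaussian Poincar\'e inequality. By Chebyshev's inequality and Fatou's lemma, there is $s_d\ge n$ such that $\mQ(|k(Y'_s)|\le2\sqrt s)\ge\frac12$ for $s\ge s_d$. Fix such an $s$. The cutoff
\[
\chi(x)=\min\big(1,(3-|k(x)|/\sqrt s)_+\big)
\]
satisfies $\E\chi\ge\frac12$ and $|\nabla\chi|\le s^{-1/2}$. Here and below, functions of $x$ inside expectations are evaluated at $Y'_s$.

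\textbf{Step 2: Separating the groups.}
Write $\eps=\eps(s)$ and $R(z)=R^1_\eps(|z|)$. As $R$ is $\eps$-Lipschitz on $\mB$,
\[
|R(\varphi)-\sigma R(\varphi_+)-(1-\sigma)R(\varphi_-)|\le4\eps\,\sigma(1-\sigma).
\]
We multiply by $y_1p_s(y_1)/s$, which is bounded by $1/s$, and integrate in $y_1$. The error is at most $4\eps/s$, because $\int\sigma(1-\sigma)\dd y_1=1/\ell$. Moreover,
\[
\int\frac{y_1}sp_s(y_1)\,\sigma\dd y_1=\int p_s(y_1)\,\partial_{y_1}\sigma\dd y_1\in\big[c\,\chi(x)s^{-1/2},\ s^{-1/2}\big].
\]
Indeed, $\partial_{y_1}\sigma$ is a probability density, and it gives mass at least $c$ to $[-4\sqrt s,4\sqrt s]$ when $\chi(x)>0$. Hence
\begin{equation}\label{eq:groups}
\E\Big[R(\varphi(s,Y_s))\frac{Y^1_s}s\Big]\ge\frac c{\sqrt s}\,\E[\chi R(\varphi_+)]-\frac1{\sqrt s}\,\E R(\varphi_-)-\frac{4\eps}s .
\end{equation}

\textbf{Step 3: The smooth group.}
Under the posterior of $\mu_-$, the variable $\tau=1-\theta\cdot x/|x|\ge0$ has density proportional to $e^{-\delta|x|\tau}\tau^{(n-3)/2}(2-\tau)_+^{(n-3)/2}$. The last factor is nonincreasing, so the mean $\bar\tau$ of $\tau$ is at most the gamma mean $(n-1)/(2\delta|x|)$. Therefore
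\[
1-|\varphi_-|\le1-|\varphi_-|^2=\delta^2\big(1-(1-\bar\tau)^2\big)\le n/|x| ,
\]
and $\E R(\varphi_-)\le n^2\,\E|Y'_s|^{-2}\le n^2/s$.

\textbf{Step 4: The separated group.}
Let $w_i(x)\propto e^{\theta_i\cdot x/2}$ be the posterior weights of $\mu_+$. They satisfy $|\nabla w_i|\le1$. On the set $A=\{\max_iw_i\le\frac34\}$,
\[
1-|\varphi_+|^2=\frac18\sum_{i,j}w_iw_j|\theta_i-\theta_j|^2\ge\frac18\big(1-\max_iw_i\big)\ge\frac1{32},
\]
so $R(\varphi_+)\ge c\,\eps$ there. We claim that $\beta=\E[\chi\one_A]\ge c\sqrt{n/s}$. This is clear if $\beta>\frac18$, so assume $\beta\le\frac18$.

Consider the Lipschitz field $\Xi=\sum_i\min(1,(4w_i-2)_+)\,\theta_i$. At each point at most one term is nonzero, and its index satisfies $\theta_i\cdot x=h(x)$. Thus
\[
|\Xi|\le1,\qquad|\dv\Xi|\le4\,\one_A\ \text{ a.e.},\qquad\Xi\cdot x\ge\tfrac12|x|\one_{A^c}.
\]
For large $n$ we have $\mQ(|Y'_s|<\sqrt{ns}/2)\le\frac18$. Gaussian integration by parts gives
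\[
4\beta+\frac1{\sqrt s}\ge\E\dv(\chi\Xi)=\frac1s\,\E[\chi\,\Xi\cdot Y'_s]
\ge\frac1s\cdot\frac{\sqrt{ns}}4\Big(\frac12-\frac18-\frac18\Big)=\frac1{16}\sqrt{\frac ns}.
\]
The claim follows for large $n$.

\textbf{Step 5: Conclusion.}
For $s\ge s_d$, the right-hand side of \eqref{eq:groups} is at least $(c\sqrt n-4)\eps(s)/s-n^2s^{-3/2}$. By \eqref{eq:gauss}, the times $s\le s_d$ contribute at most $C_d$ in absolute value. Integrating in $s$ and using \eqref{eq:tangent} with $a=1$, we obtain $\partial_{y_1}u(0,0)\ge c\sqrt d\,J(T)-C_d$.
\end{proof}

\subsection{Sharp Growth Rates}

The examples and the upper bound combine into the main result.

\begin{theorem}[Growth of the robust position]\label{thm:main}
Let the prior range over $\mathcal M$, and let $\eps:[0,\infty)\to[0,1/2]$ be continuous and nonincreasing. For every $T>0$,
\[
\max\{I(T),\,cJ(T)\}-C\le\Lambda(T)\le I(T)+C\sqrt d\,(1+J(T)).
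\]
\begin{itemize}
\item[(i)] If $\kappa<1$, then $\Lambda$ is bounded if and only if $\int_1^\infty\eps(s)s^{-1/2}\dd s<\infty$. Otherwise $\Lambda(T)/I(T)\to1$ as $T\to\infty$.
\item[(ii)] If $\kappa=1$, then $\Lambda$ is bounded if and only if $\int_1^\infty\eps(s)s^{-1}\dd s<\infty$. Otherwise $c\sqrt d\,J(T)\le\Lambda(T)\le C\sqrt d\,J(T)$ for all sufficiently large $T$, depending on $d$ and $\eps$.
\end{itemize}
In particular, \eqref{eq:headline} holds for every constant $\eps\in(0,1/2]$.
\end{theorem}
\begin{proof}
The displayed bounds follow from Theorem~\ref{thm:upper} and Propositions~\ref{prop:two} and~\ref{prop:one}. Let $\kappa<1$. By \eqref{eq:omega}, $I$ is bounded exactly when the integral in (i) converges. Also, the integrand of $J$ is at most $C(1-\kappa)^{-1}(1+s)^{-1/2}$ times that of $I$. Hence $J$ is bounded if $I$ is, and $J=o(I)$ otherwise. If $\kappa=1$, then $I=0$ and Proposition~\ref{prop:many} gives (ii).
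\end{proof}

\begin{remark}\label{rem:logconcave}
Log-concave priors in $\mathcal M$ cannot produce the square-root rate. For them, the inequality of \citet{BL76} bounds the posterior covariance by $s^{-1}$ times the identity. The function $\frac12|z|^2-G_\eps(z)$ is $\eps$-Lipschitz, since its gradient is the projection onto $\eps K$. Lemma~\ref{lem:cancel} then gives $|\alpha^*|\le3+2J(T)$ for every $K$.
\end{remark}

\section{Position Limits and Power Utility}\label{sec:limits}

A large optimal position would matter little if a small one did almost as well. In this section we compute the worst-case loss from a position limit. The tolerance is a constant $\eps\in(0,1/2]$, and $\omega=\omega(\eps)$.

\subsection{The Cost of a Position Limit}

Let $V_L=\sup\{\CE(\alpha):|\alpha|\le L\}$ and
\[
\Gamma(T,L)=\sup_{\mu\in\mathcal M}\,(V-V_L).
\]
Without ambiguity this loss would vanish for $L\ge1$. The next lemma is an instance of weak duality for constrained portfolios, in the spirit of \citet{CK92}.

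\begin{lemma}\label{lem:dual}
If $|y|\le T$, then $V_L\le u(0,y)+(L+2)|y|$.
\end{lemma}
\begin{proof}
We may assume $y\ne0$. Let $\tilde\mQ$ be the measure under which $Y$ has drift $\eta_s=\one_{\{s\le|y|\}}\,y/|y|$. For $|\alpha|\le L$, Jensen's inequality under $\tilde\mQ$ gives
\[
\CE(\alpha)\le-\log\E^{\mP^{b^*}}\big[e^{-X^\alpha}\big]\le\E^{\tilde\mQ}[X^\alpha]+\frac12\,\E^{\tilde\mQ}\int_0^T|b^*(s,Y_s)-\eta_s|^2\dd s .
\]
The first term is at most $L|y|$. In the second, the times $s\le|y|$ contribute at most $2|y|$. The later times contribute $\int_{|y|}^T\E g(s,y+Y_s)\dd s\le u(0,y)$.
\end{proof}

\begin{theorem}[Cost of a position limit]\label{thm:limit}
Let $\eps\in(0,1/2]$ be constant. Then $\Gamma(T,L)\le\omega T+C_{d,\eps}\sqrt T$ for all $L\ge3$ and $T>0$. This bound is sharp in the following sense.
\begin{itemize}
\item[(i)] If $\kappa<1$ and $3\le L_T=o(\sqrt T)$, then $\Gamma(T,L_T)/T\to\omega>0$ as $T\to\infty$.
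\item[(ii)] If $\kappa=1$ and $L\ge3$ is fixed, then $c_{\eps,L}\sqrt T\le\Gamma(T,L)\le C_{d,\eps}\sqrt T$ for all sufficiently large $T$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1: A strategy bounded by $3$.}
The function $\Psi(x)=\frac12(\sqrt x-\eps)_+^2$ is convex, and $\Psi'$ is Lipschitz with constant $1/(4\eps^2)$. Take its tangent at $r(s)^2$ and define
\[
\tilde g(s,y)=\Psi(r(s)^2)+\Psi'(r(s)^2)\big(|\varphi(s,y)|^2-r(s)^2\big).
\]
By \eqref{eq:sandwich}, and since $|\varphi|^2=\rho^2-v$ with $0\le v\le1$,
\begin{equation}\label{eq:gap}
0\le g-\tilde g\le\omega+\frac{(|\varphi|^2-r^2)^2}{8\eps^2}\le\omega+\frac{v+(\rho^2-r^2)^2}{4\eps^2}.
\end{equation}
Define $\tilde u$ from $\tilde g$ as in \eqref{eq:solution}, and let $\tilde\alpha=b^*-\nabla\tilde u$. The function $2\Psi'(r(s)^2)=(1-\eps/r(s))_+$ is monotone with values in $[0,1]$. Lemma~\ref{lem:cancel} therefore gives $|\tilde\alpha|\le3$. As in Proposition~\ref{prop:solution},
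\[
X^{\tilde\alpha}=\int_0^Tb^*\cdot\mathrm dY-\int_0^T\tilde g(s,Y_s)\dd s+\tilde u(0,0)\ge\log Z^{b^*}+\tilde u(0,0).
\]
By \eqref{eq:super}, $\CE(\tilde\alpha)\ge\tilde u(0,0)$. Thus $V-V_3\le\int_0^T\E(g-\tilde g)(s,Y_s)\dd s$.

\textbf{Step 2: Its loss.}
We integrate the right-hand side of \eqref{eq:gap}. First, $\E v(s,Y_s)=\E[\varphi(s,Y_s)\cdot Y_s]/s\le\sqrt{d/s}$.

Next, fix $y$ and let $\psi(s)=f(s,y)-f(s,0)$. Then $|\psi|\le|y|$ and $\psi'=(r^2-\rho^2)/2$. By Lemma~\ref{lem:convex}, $|\psi'|\le\frac12$ and $\int_0^T|\psi''|\dd s\le1$. Integration by parts gives
\[
\int_0^T(\rho(s,y)^2-r(s)^2)^2\dd s=4\int_0^T(\psi')^2\dd s\le8|y| .
\]
For $s\in[A/2,A]$ we have $p_s\le2^{d/2}p_A$. Hence, for $A\le T$,
\[
\int_{A/2}^A\E(\rho(s,Y_s)^2-r(s)^2)^2\dd s\le8\cdot2^{d/2}\sqrt{dA}.
\]
Summing over $A=2^{-j}T$, $j\ge0$, proves the upper bound.

\textbf{Step 3: Proof of (i).}
Let $\mu$, $e$ and $u$ be those of Proposition~\ref{prop:two}. For $\xi>0$ put $P_\xi=\mQ(|e\cdot Y_1|<\xi)$. Since $\E\exp(-|x+e\cdot Y_s|)\le Cs^{-1/2}$ for all $x$, the estimate \eqref{eq:step} gives
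\begin{equation}\label{eq:drop}
\min\big\{u(0,\xi\sqrt Te)-u(0,0),\ u(0,0)-u(0,-\xi\sqrt Te)\big\}\ge\tfrac12P_\xi\,\omega T-C\sqrt T .
\end{equation}
The function $u$ of the prior $\mu_{0,\xi\sqrt Te}\in\mathcal M$ is the translate $u(\cdot,\xi\sqrt Te+\cdot)$. Apply Lemma~\ref{lem:dual} to this prior with $y=-2\xi\sqrt Te$. For large $T$,
\[
\Gamma(T,L_T)\ge P_\xi\,\omega T-C\sqrt T-2\xi(L_T+2)\sqrt T .
\]
Divide by $T$, let $T\to\infty$, and then let $\xi\to\infty$.

\textbf{Step 4: Proof of (ii).}
The upper bound holds because $\omega=0$. For the lower bound take the prior \eqref{eq:prior1}. Let $\xi\in(0,1)$ and $T\ge s_0/\xi^2$. Proposition~\ref{prop:one} gives
\[
e\cdot\nabla u(0,x_0e)\ge c\,\eps\log(1/\xi^2)-C,\qquad-\xi\sqrt T\le x_0\le0 .
\]
Choose $\xi=\xi(\eps,L)$ so that the right-hand side is at least $L+3$. Lemma~\ref{lem:dual} with $y=-\xi\sqrt Te$ then gives $V-V_L\ge\xi\sqrt T$.
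\end{proof}

\subsection{A Consequence for Power Utility}

Consider an investor with constant relative risk aversion $1+k$, where $k>0$, and unit initial wealth. A bounded progressively measurable process $\nu$ of normalized proportions produces the terminal wealth and the worst-case certainty equivalent
\[
\mathcal X^\nu=\exp\Big(\int_0^T\nu\cdot\mathrm dY-\frac12\int_0^T|\nu|^2\dd t\Big),\qquad
\mathcal W(\nu)=\Big(\sup_{b\in\mathcal B}\E^{\mP^b}\big[(\mathcal X^\nu)^{-k}\big]\Big)^{-1/k}.
\]
Without ambiguity the optimal terminal wealth is proportional to $e^{f(T,Y_T)/(1+k)}$ \citep{KZ01}. Its proportions $\nabla\log\E e^{f(T,y+Y_{T-t})/(1+k)}$ have norm at most $1/(1+k)$ at every horizon. With ambiguity, proportions of order $k^{-1/2}$ may be needed.

\begin{corollary}\label{cor:crra}
Let $\kappa<1$, let $\eps\in(0,1/2]$ be constant, and take the prior of Proposition~\ref{prop:two}. For all sufficiently large $k$ and the horizon $T=k/(4\omega)$, every $\nu$ with $|\nu|\le\frac1{24}\sqrt{\omega/k}$ satisfies
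\[
\mathcal W(\nu)\le e^{-1/32}\,\sup_{\nu'}\mathcal W(\nu').
\]
\end{corollary}
\begin{proof}
Since $(\mathcal X^\nu)^{-k}=\exp(-X^{k\nu}+\frac k2\int_0^T|\nu|^2\dd t)$,
\[
\CE(k\nu)-\tfrac12kT\|\nu\|_\infty^2\le k\log\mathcal W(\nu)\le\CE(k\nu).
\]
For large $T$, Theorem~\ref{thm:upper} gives $|\alpha^*|\le\omega\sqrt T$. Hence $k\log\mathcal W(\alpha^*/k)\ge V-\omega^2T^2/(2k)=V-k/32$.

The bound on $\nu$ says that $|k\nu|\le L$ with $L=\omega\sqrt T/12$. Apply Lemma~\ref{lem:dual} and \eqref{eq:drop} with $\xi=1$, and note that $P_1/2>1/3$. For large $T$ this gives $V_L\le V-\omega T/4=V-k/16$. Thus $k\log\mathcal W(\nu)\le V-k/16$, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For bounded priors and tolerances up to half the Sharpe ratio bound, we have determined how large the robust Bayesian CARA portfolio can become. The existence theory of \citet{LLM26} admits a portfolio bound that is uniform in the prior and the horizon exactly when the tolerance passes the integral test of Theorem~\ref{thm:main}. The choice of norm, which plays no role in existence, decides which test applies. For a constant tolerance, it also decides whether a position limit can cost an amount linear in the horizon. By both measures the Mahalanobis ellipsoid is the unique best norm ball.

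These are worst-case statements over priors. The examples use competing scenarios with equal or nearly equal Sharpe ratios, and Remark~\ref{rem:logconcave} shows that log-concave priors avoid the square-root rate. We have not identified the leading constant in the logarithmic case, and for power utility we have proved only a lower bound.

\end{document}
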